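\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\Hil}{\mathbb{H}}
\newcommand{\Rea}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\convp}{\stackrel{P}{\to}}
\newcommand{\FIN}{\hfill$\bullet$\medskip}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Nota}{Remark}[Theo]

\title{\sc On the Limit of Scaled Mahalanobis Distances\\ for Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The results of Cuesta-Albertos and Dutta on perfect classification and clustering
of Gaussian processes rest on a limit theorem for scaled Mahalanobis distances. We
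prove this theorem in a few lines, under its original hypotheses and with finite and
infinite limits treated together. The only Gaussian fact used is that the sum and the
difference of two independent copies of a Gaussian vector are independent. The
argument also gives an exponential bound, which shortens the consistency proofs for
the empirical procedures.
\end{abstract}

\section{Introduction}

Let $\Hil=L^2[0,1]$, with inner product $\langle f,g\rangle=\int_0^1f(t)g(t)\,dt$,
and let $\Z$ be a Gaussian process (GP) with paths in $\Hil$. Project $\Z$ and a fixed
function $b$ on a subspace of dimension $d$, compute a squared Mahalanobis distance
between the projections, and divide by $d$. The main result of \citet{CD16}, their
Theorem 2.1, gives conditions under which this statistic has a deterministic limit in
probability, possibly infinite, as $d\to\infty$.

The limit varies with the law of $\Z$, so a single path can reveal the population it
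came from. Perfect classification of functional data had been studied by
\citet{DH12}, and \citet{BCT18} related it to the mutual singularity of Gaussian
measures. Cuesta-Albertos and Dutta use their theorem for both classification and
clustering; for the latter, see also \citet{CD23}.

The original proof expands the squared distance into a constant, a linear and a
quadratic term. Each random term is handled in two cases, according to whether a limit
is finite, and one of the four cases needs a subsequence argument with three subcases.

We work with the distance instead of its square. For vectors $x,y$ with $x+y\neq0$,
the triangle inequality gives
\begin{equation}\label{Eq.key}
\bigl|\,\|x\|-\|y\|\,\bigr|
=\frac{|\langle x-y,\,x+y\rangle|}{\|x\|+\|y\|}
\le\Bigl|\Bigl\langle x-y,\ \frac{x+y}{\|x+y\|}\Bigr\rangle\Bigr| .
\end{equation}
If $x$ and $y$ are independent copies of a Gaussian vector, the right side is one
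coordinate of $x-y$, taken in a direction independent of $x-y$. So the length of the
vector has no more variance than its most variable coordinate, whatever its mean may
be. The theorem assumes precisely that this last variance tends to zero.

The variance bound itself is a known case of the Gaussian Poincar\'e inequality, which
we do not use. Passing to the sum and difference of two copies is the device of
\citet{Fer70}, and the closest earlier argument is the rotation proof of Gaussian
concentration by Maurey and Pisier \citep{Pis86}. Our contribution is to notice that
\eqref{Eq.key} makes a single rotation sufficient, with no calculus. We have not found
this shortcut in the literature, although something so elementary may have been noticed
before.

Section \ref{Sec.known} states the theorem and its applications for known
distributions, and Section \ref{Sec.est} treats estimated ones. Proofs are in Appendix
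I. The proof of the main theorem is Section \ref{Sec.main} there, and it depends on no
other result in this paper. Appendix II compares it with the other available proofs.

We write $\mu^{\Z}$ and $\Sigma^{\Z}$ for the mean and covariance of $\Z$, and use
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in both $\Hil$ and $\Rea^d$. The relation
$A\preceq B$ means that $B-A$ is positive semidefinite. Limits are taken in
$[0,\infty]$. In particular, $\xi_d\convp\infty$ means that $\Prob[\xi_d>K]\to1$ for
every finite $K$.

\section{Distances with Known Distributions}\label{Sec.known}

Take subspaces $V_1\subset V_2\subset\cdots$ of $\Hil$ with $\dim V_d=d$, and identify
$V_d$ with $\Rea^d$ through an orthonormal basis. Let $u_d$ be the projection of
$u\in\Hil$ on $V_d$, and let $\Sigma^{\Z}_d$ be the covariance matrix of the projection
of $\Z$. For a symmetric positive definite $d\times d$ matrix $A_d$, put
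\[
D_d^{A_d}(u,v)=\frac1d\,\bigl\|A_d^{-1/2}(u-v)_d\bigr\|^2,\qquad u,v\in\Hil .
\]

\begin{Theo}[Cuesta-Albertos and Dutta]\label{Thm.main}
Let $\Z$ be a GP in $\Hil$, let $b\in\Hil$, and for each $d$ let $A_d$ be a symmetric
positive definite $d\times d$ matrix. Denote by $\|\alpha_d\|_\infty$ the largest
eigenvalue of $S_d=A_d^{-1/2}\Sigma_d^{\Z}A_d^{-1/2}$. Suppose that the limits
\begin{equation}\label{Eq.limits}
L_\mu=\lim_{d\to\infty}D_d^{A_d}(\mu^{\Z},b),\qquad
L_S=\lim_{d\to\infty}\frac1d\tr(S_d)
\end{equation}
exist in $[0,\infty]$, and that
\begin{equation}\label{Eq.top}
\lim_{d\to\infty}\frac{\|\alpha_d\|_\infty}{d}=0 .
\end{equation}
Then $D_d^{A_d}(\Z,b)\convp L:=L_\mu+L_S$ as $d\to\infty$.
\end{Theo}

\begin{Nota}{\rm
The proof shows that $\Var\bigl(D_d^{A_d}(\Z,b)^{1/2}\bigr)\le\|\alpha_d\|_\infty/d$
for every $d$. Neither the mean nor the trace enters this bound, which is why infinite
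limits need no separate treatment. The constant is optimal: if $g$ is standard normal,
then $\Var|a+g|\to1$ as $a\to\infty$.}
\end{Nota}

\begin{Nota}{\rm
Assumption \eqref{Eq.top} cannot be dropped, even when $L_S$ is finite. If $b=\mu^{\Z}$
and $S_d=\operatorname{diag}(d,1,\ldots,1)$, then $L_S=2$, but the statistic converges
in law to $1+g^2$.}
\end{Nota}

Replacing a square by a hyperbolic cosine in the proof gives a tail bound.

\begin{Prop}\label{Prop.tail}
In the notation of Theorem \ref{Thm.main}, fix $d$, put
$M_d=D_d^{A_d}(\mu^{\Z},b)+\tr(S_d)/d$, and let $\sigma>0$ satisfy
$\sigma^2\ge\|\alpha_d\|_\infty/d$. Then, for every $t>0$,
\[
\Prob\Bigl[\,\bigl|D_d^{A_d}(\Z,b)^{1/2}-M_d^{1/2}\bigr|\ge\sigma+t\Bigr]
\le2\exp\Bigl(-\frac{t^2}{4\sigma^2}\Bigr).
\]
\end{Prop}

\subsection{Application I: Classification}

We recall how \citet{CD16} use the theorem. Let $\Prob_1,\Prob_2$ be Gaussian laws with
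means $\mu_h$, covariances $\Sigma_h$ and invertible projected covariances
$\Sigma_{hd}$. Map an observation $z$ to
\[
\mathbf T_d(z)=\bigl(D_d^{\Sigma_{1d}}(z,\mu_1),\,D_d^{\Sigma_{2d}}(z,\mu_2)\bigr).
\]
If $\Z$ has law $\Prob_h$, then coordinate $h$ of $\mathbf T_d(\Z)$ tends to $1$,
because $S_d=I_d$ and $L_\mu=0$. Suppose that \eqref{Eq.limits} and \eqref{Eq.top} also
hold for the other coordinate $k$, with limit $L^{hk}$. Then $\mathbf T_d(\Z)$ tends in
probability to $(1,L^{12})$ under $\Prob_1$ and to $(L^{21},1)$ under $\Prob_2$. Unless
$L^{12}=L^{21}=1$, these points have disjoint neighbourhoods in $[0,\infty]^2$. A rule
that assigns each neighbourhood to its class has error probability tending to zero.

\subsection{Application II: Clustering}\label{Sec.clust}

Let $\Z_1,\ldots,\Z_N$ be a random sample from the Gaussian mixture
$\pi_1\Prob_1+\pi_2\Prob_2$, where $\pi_1,\pi_2>0$, and let $h_i\in\{1,2\}$ be the
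unobserved label of $\Z_i$. The mixture has covariance
\begin{equation}\label{Eq.pooled}
\Sigma=\pi_1\Sigma_1+\pi_2\Sigma_2+\pi_1\pi_2\,(\mu_1-\mu_2)\otimes(\mu_1-\mu_2).
\end{equation}
Assume that its eigenvalues are positive, let $V_d$ be spanned by its $d$ leading
eigenfunctions, and write $D_d=D_d^{\Sigma_d}$. For $h,k\in\{1,2\}$, possibly equal,
put $S_d^{hk}=\Sigma_d^{-1/2}(\Sigma_{hd}+\Sigma_{kd})\Sigma_d^{-1/2}$.

The next statement is a variant of Theorem 2.9 of \citet{CD16}. It is uniform in the
dimension as well as in the sample, so the dimension may be chosen from the data.

\begin{Theo}\label{Thm.unif}
Suppose that $L_S^{hk}=\lim_d\tr(S_d^{hk})/d$ exists for all $h,k\in\{1,2\}$. Then these
limits are finite and, if $\log N=o(d_N)$,
\[
\sup_{d\ge d_N}\ \max_{1\le i<j\le N}\bigl|D_d(\Z_i,\Z_j)-L_S^{h_ih_j}\bigr|\convp0
\quad\mbox{as }N\to\infty .
\]
\end{Theo}

\section{Distances with Estimated Distributions}\label{Sec.est}

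Square roots also simplify the two empirical results, Theorems 3.1 and 3.3, of
\citet{CD16}, because estimation errors can then be removed by the triangle inequality.

Let $\Z_1,\ldots,\Z_N$ be a random sample from a law $\Q$, which is either Gaussian or a
mixture of two Gaussian laws. Let $\mu$ and $\Sigma$ be its mean and covariance. Assume
that $\Sigma$ has eigenvalues $\lambda_1>\lambda_2>\cdots>0$, with orthonormal
eigenfunctions $\phi_j$. As above, $V_d$ is spanned by $\phi_1,\ldots,\phi_d$, and
$D_d=D_d^{\Sigma_d}$. Let $\bar\Z_N$ be the sample mean, and let
$\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat\phi_j$ be the eigenvalues and
orthonormal eigenfunctions of
$\hat\Sigma=N^{-1}\sum_i(\Z_i-\bar\Z_N)\otimes(\Z_i-\bar\Z_N)$.

As in that paper, fix $\delta>0$ and a sequence $\eta_N\downarrow0$ with
$N^{1/5}\eta_N\to\infty$, and set
\[
\hat R_N=\inf\{j:\hat\lambda_j-\hat\lambda_{j+1}<\eta_N\}-1,\qquad
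R_N=\inf\{j:\lambda_j-\lambda_{j+1}<(1+\delta)\eta_N\}-1 .
\]
Since every gap $\lambda_j-\lambda_{j+1}$ is positive, $R_N\to\infty$. The estimated
statistic, taken to be $0$ if $\hat R_N=0$, is
\[
\hat D(u,v)=\frac1{\hat R_N}\sum_{j=1}^{\hat R_N}
\frac{\langle u-v,\hat\phi_j\rangle^2}{\hat\lambda_j}.
\]

\subsection{The Empirical Classifier}

Here $\Q$ is the law of one class, and the new observation may belong to either class.

\begin{Theo}\label{Thm.estclass}
Let $\Z$ be a GP independent of the sample. If the hypotheses of Theorem \ref{Thm.main}
hold with $A_d=\Sigma_d$ and $b=\mu$, then $\hat D(\Z,\bar\Z_N)\convp L$ as
$N\to\infty$.
\end{Theo}

\subsection{The Empirical Clustering Procedure}

\begin{Theo}\label{Thm.estclust}
Let $\Q$ be the mixture of Section \ref{Sec.clust}. If the limits $L_S^{hk}$ exist and
$\log N=o(R_N)$, then
\[
\max_{1\le i<j\le N}\bigl|\hat D(\Z_i,\Z_j)-L_S^{h_ih_j}\bigr|\convp0
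\quad\mbox{as }N\to\infty .
\]
\end{Theo}

\appendix
\section*{Appendix I: Proofs}

\section{Proof of Theorem \ref{Thm.main}}\label{Sec.main}

The vector $\X=d^{-1/2}A_d^{-1/2}(\Z-b)_d$ is Gaussian with covariance $S_d/d$, and
$\|\X\|^2=D_d^{A_d}(\Z,b)$. Let $\Y$ be an independent copy of $\X$, and put
$\theta=(\X+\Y)/\|\X+\Y\|$, with $\theta=0$ if $\X+\Y=0$. Since
$\|\X\|^2-\|\Y\|^2=\langle\X-\Y,\X+\Y\rangle$ and $\|\X\|+\|\Y\|\ge\|\X+\Y\|$,
\begin{equation}\label{Eq.compare}
\bigl|\,\|\X\|-\|\Y\|\,\bigr|\le|\langle\X-\Y,\theta\rangle| ,
\end{equation}
both sides being zero when $\X+\Y=0$.

The vectors $\X-\Y$ and $\X+\Y$ are jointly Gaussian and uncorrelated, hence
independent. So $\X-\Y$, which is centred with covariance $2S_d/d$, is independent of
$\theta$. Therefore
\begin{equation}\label{Eq.var}
\Var\|\X\|=\tfrac12\,\E\bigl(\|\X\|-\|\Y\|\bigr)^2
\le\tfrac12\,\E\langle\X-\Y,\theta\rangle^2
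=\frac{\E[\theta^TS_d\,\theta]}{d}\le\frac{\|\alpha_d\|_\infty}{d}.
\end{equation}
This tends to zero by \eqref{Eq.top}, so $\|\X\|-\E\|\X\|\convp0$ by Chebyshev's
inequality. Moreover, by \eqref{Eq.limits},
\[
(\E\|\X\|)^2=\E\|\X\|^2-\Var\|\X\|
=D_d^{A_d}(\mu^{\Z},b)+\frac1d\tr(S_d)-\Var\|\X\|\ \to\ L .
\]
Hence $\|\X\|\convp\sqrt L$ in $[0,\infty]$, that is, $D_d^{A_d}(\Z,b)\convp L$. \FIN

\section{Proof of Proposition \ref{Prop.tail}}

Keep the notation of Section \ref{Sec.main}, and let $s\in\Rea$. Given $\theta$, the
variable $\langle\X-\Y,\theta\rangle$ is centred normal with variance at most
$2\sigma^2$. Jensen's inequality, the symmetry of $\|\X\|-\|\Y\|$ and
\eqref{Eq.compare} give
\[
\E e^{s(\|\X\|-\E\|\X\|)}\le\E e^{s(\|\X\|-\|\Y\|)}
=\E\cosh\bigl(s(\|\X\|-\|\Y\|)\bigr)
\le\E\cosh\bigl(s\langle\X-\Y,\theta\rangle\bigr)\le e^{s^2\sigma^2}.
\]
By Markov's inequality with $s=\pm t/(2\sigma^2)$, the event
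$\bigl|\|\X\|-\E\|\X\|\bigr|\ge t$ has probability at most $2e^{-t^2/(4\sigma^2)}$.
Finally, $M_d=(\E\|\X\|)^2+\Var\|\X\|$, so $0\le M_d^{1/2}-\E\|\X\|\le\sigma$ by
\eqref{Eq.var}. \FIN

\section{Proof of Theorem \ref{Thm.unif}}

Put $c=2/(\pi_1\pi_2)$ and $v=\Sigma_d^{-1/2}(\mu_1-\mu_2)_d$. Each summand in
\eqref{Eq.pooled} is positive semidefinite, so $\pi_h\Sigma_{hd}\preceq\Sigma_d$ and
$\pi_1\pi_2\,vv^T\preceq I_d$. Consequently,
\[
S_d^{hk}\preceq cI_d\qquad\mbox{and}\qquad D_d(\mu_1,\mu_2)=\|v\|^2/d\le c/d .
\]
In particular, $M_d^{hk}:=D_d(\mu_h,\mu_k)+\tr(S_d^{hk})/d\to L_S^{hk}\le c$.

Fix $\epsilon>0$. For large $N$, we have
$|(M_d^{hk})^{1/2}-(L_S^{hk})^{1/2}|+(c/d)^{1/2}\le\epsilon$ for all $d\ge d_N$ and all
$h,k$. Given the labels, $\Z_i-\Z_j$ is a GP with mean $\mu_{h_i}-\mu_{h_j}$ and
covariance $\Sigma_{h_i}+\Sigma_{h_j}$ whenever $i<j$. Apply Proposition
\ref{Prop.tail} to it with $A_d=\Sigma_d$, $b=0$, $\sigma^2=c/d$ and $t=\epsilon$, and
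sum over pairs and dimensions:
\[
\Prob\Bigl[\sup_{d\ge d_N}\max_{i<j}
\bigl|D_d(\Z_i,\Z_j)^{1/2}-(L_S^{h_ih_j})^{1/2}\bigr|>2\epsilon\Bigr]
\le N^2\sum_{d\ge d_N}e^{-\epsilon^2d/(4c)} .
\]
The right side tends to zero because $\log N=o(d_N)$. The limits are finite, so uniform
convergence of the square roots implies the claim. \FIN

\section{Proofs of Theorems \ref{Thm.estclass} and \ref{Thm.estclust}}

All moments of $\|\Z_1\|$ are finite \citep{Fer70}. In particular,
$\|\bar\Z_N-\mu\|=O_P(N^{-1/2})$. The operator $\hat\Sigma-\Sigma$ is an average of $N$
centred i.i.d.\ operators with square integrable Hilbert--Schmidt norm, minus
$(\bar\Z_N-\mu)\otimes(\bar\Z_N-\mu)$. Its Hilbert--Schmidt norm $\Delta$ is therefore
$O_P(N^{-1/2})$. Like the original proofs, we use the standard perturbation bounds
\citep{Bosq00,HH06}: for all $j$, with a suitable sign for $\hat\phi_j$,
\[
|\hat\lambda_j-\lambda_j|\le\Delta,\qquad
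\|\hat\phi_j-\phi_j\|\le\frac{\sqrt8\,\Delta}{\min_{k\le j}(\lambda_k-\lambda_{k+1})}.
\]

Take $N$ so large that $R_N\ge1$. The pathwise bounds below hold on the event
$\Delta\le\min(1/4,\delta/2)\,\eta_N$, whose probability tends to one. True and
empirical eigenvalue gaps differ by at most $2\Delta$, so $\hat R_N\ge R_N$ on this
event. Also, each $j\le\hat R_N$ satisfies $\hat\lambda_j\ge\eta_N$ and
$\lambda_j\ge\lambda_j-\lambda_{j+1}\ge\eta_N/2$. For these $j$,
\[
\Bigl\|\frac{\hat\phi_j}{\hat\lambda_j^{1/2}}-\frac{\phi_j}{\lambda_j^{1/2}}\Bigr\|
\le\frac{\|\hat\phi_j-\phi_j\|}{\hat\lambda_j^{1/2}}
+\bigl|\hat\lambda_j^{-1/2}-\lambda_j^{-1/2}\bigr|
\le(4\sqrt2+\sqrt2)\frac{\Delta}{\eta_N^{3/2}}=:\varepsilon_N ,
\]
and $\varepsilon_N=o_P(N^{-1/5})$. The triangle inequality in $\Rea^{\hat R_N}$ and the
Cauchy--Schwarz inequality now give
\begin{equation}\label{Eq.plug}
\bigl|\hat D(u,v)^{1/2}-D_{\hat R_N}(u,v)^{1/2}\bigr|\le\varepsilon_N\|u-v\|
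\quad\mbox{for all }u,v\in\Hil .
\end{equation}

\noindent{\it Proof of Theorem \ref{Thm.estclass}.}
We have $\hat D(\bar\Z_N,\mu)^{1/2}\le\eta_N^{-1/2}\|\bar\Z_N-\mu\|$. By
\eqref{Eq.plug} and the triangle inequality for $\hat D^{1/2}$,
\[
\bigl|\hat D(\Z,\bar\Z_N)^{1/2}-D_{\hat R_N}(\Z,\mu)^{1/2}\bigr|
\le\eta_N^{-1/2}\|\bar\Z_N-\mu\|+\varepsilon_N\|\Z-\mu\|\convp0 .
\]
It remains to show that $D_{\hat R_N}(\Z,\mu)\convp L$. Let $U$ be a neighbourhood of
$L$ in $[0,\infty]$. Since $\hat R_N$ is independent of $\Z$,
\[
\Prob\bigl[\hat R_N\ge R_N,\ D_{\hat R_N}(\Z,\mu)\notin U\bigr]
\le\sup_{d\ge R_N}\Prob[D_d(\Z,\mu)\notin U],
\]
and this tends to zero by Theorem \ref{Thm.main}. \FIN

\noindent{\it Proof of Theorem \ref{Thm.estclust}.}
From $\E\max_{i\le N}\|\Z_i\|^5\le N\,\E\|\Z_1\|^5$ we get
$\max_{i\le N}\|\Z_i\|=O_P(N^{1/5})$. So the right side of \eqref{Eq.plug} is $o_P(1)$,
uniformly over pairs of sample points. Since $\Prob[\hat R_N\ge R_N]\to1$, the result
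follows from Theorem \ref{Thm.unif} with $d_N=R_N$. \FIN

\section*{Appendix II: Discussion of Other Proofs}

We know three other routes to Theorem \ref{Thm.main}. Below, $\X$ is the vector of
Section \ref{Sec.main}, with mean $m$ and covariance $C=S_d/d$.

\begin{itemize}
\item \citet{CD16} diagonalize $C$ and treat $\|\X-m\|^2$ and $\langle m,\X-m\rangle$
separately. When a limit is infinite, the fluctuations of these terms need not vanish,
and they must be compared with $\|m\|^2$ and $\tr(C)$. This is the source of the cases
and subsequences. In Section \ref{Sec.main} the mean cancels from $\X-\Y$ and affects
only the direction $\theta$, so there is nothing to compare. Their uniform results also
call on the inequality of \citet{LM00}, which Proposition \ref{Prop.tail} replaces.

\item A shorter route, which we regard as folklore, starts from the formula
$\Var\|\X\|^2=2\tr(C^2)+4m^TCm$ \citep[see][]{MP92}. It yields
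$\Var\|\X\|^2\le4M_d\|\alpha_d\|_\infty/d$. Deriving the formula takes the third and
fourth Gaussian moments, usually after a diagonalization. The bound may also diverge
when $L=\infty$, so a further normalization is needed before Chebyshev's inequality
applies. Our proof has no change of basis, no moment above the second and no such
normalization. It also yields exponential tails, which the variance formula does not.

\item One may quote the Gaussian Poincar\'e inequality, or Gaussian concentration for
Lipschitz functions. The former contains \eqref{Eq.var}, so the work is then in the
quoted result. Its proofs use, for instance, Hermite expansions \citep[in dimension
one]{Che81} or a covariance representation obtained by interpolation \citep{Hou24}.
Maurey and Pisier integrate a gradient along a quarter circle of rotations joining two
independent copies \citep{Pis86}. We use only the rotation by $\pi/4$, together with
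the factorization of a difference of squares familiar from the decoupling of Gaussian
chaos \citep[see][]{AG93}. In exchange, our argument is specific to Euclidean norms,
and the exponent in Proposition \ref{Prop.tail} has the constant $1/4$ where the
general theory gives $1/2$. Neither point affects the theorems above.
\end{itemize}

\end{document}
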